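# Scale-free Linear Protocols Approach the Centralized $H_\infty$ Optimum for Heterogeneous Introspective Agents on Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much $H_\infty$ performance is lost when each agent of a heterogeneous multi-agent system designs a linear time-invariant protocol from its own model, knowing neither the other models nor the graph. The agents are stabilizable, detectable from their own measurements, and able to reproduce a common target model. They need not be right-invertible or minimum-phase. We construct one family of collaborative protocols that synchronizes such agents on every graph with a directed spanning tree. On every strongly connected graph, its $H_\infty$ norm converges to the infimum over centralized linear controllers designed with full information. Norms are weighted by the left null vector of the Laplacian and are the usual ones on balanced graphs.

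The construction is uniform in the number of agents. If the agents' data are bounded by $k$ and the coupling gain is large enough for the graph, messages of dimension polynomial in $k$ bring the protocol within $1/k$ of every centralized controller of internal gain at most $k$. On undirected graphs of bounded degree, with disagreement measured between neighbors, a similar bound holds against stabilizing controllers without any tuning. Examples show that the main result needs both strong connectivity and the weights.

## 1 Introduction

Output synchronization of a multi-agent system (MAS) requires agents with different dynamics to agree on a trajectory using relative measurements; see [2] for background and [3] for the role of a common internal model. An agent that also measures part of its own state is called introspective. A protocol is scale-free if it is designed without knowledge of the graph or the number of agents. Three lines of work bear on what such protocols can achieve under disturbances:

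1. Almost and practical synchronization.
2. Distributed implementation of optimal controllers.
3. Design with limited model information.

In the first line, $H_\infty$ almost output synchronization of introspective heterogeneous agents was studied by Peymani et al. [4]. Nojavanzadeh, Liu, Saberi and Stoorvogel [1] gave a scale-free design, which is our starting point. They transform all agents into copies of one model and then apply high gain. This requires right-invertible agents and a common bound on the orders of their infinite zeros, and it takes no account of sensor noise or control effort. The adaptive protocols of [5] remove graph-dependent tuning, for identical minimum-phase agents. Scalable accuracy bounds for heterogeneous agents under a common static gain are given in [6].

In the second line, Madjidian and Mirkin [7] found a diagonal-plus-low-rank structure in optimal coordination of identical agents. Shin et al. [8] showed that truncating the centralized LQR gain is nearly optimal on graphs of subexponential growth. The gain being truncated is computed from the model of the whole network.

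In the third line, limited model information is known to force a loss of quadratic performance for linear time-invariant (LTI) control of physically coupled subsystems; see [9] and the survey in [10]. Farokhi and Johansson [10] remove this loss with adaptive controllers that identify the entire plant. An $H_\infty$ formulation is studied in [11].

In this paper, we determine the best $H_\infty$ performance of scale-free LTI protocols for introspective agents on strongly connected graphs. Under the assumptions and in the weighted norm described below, **it equals the centralized optimum**. In particular, on these graphs scale-free $H_\infty$ almost synchronization is possible whenever centralized almost synchronization is. The message dimension needed for a given accuracy depends on bounds on the data and on the competing controller, but not on the number or the orders of the agents. It is a polynomial of high degree, so the result settles what is achievable and is not meant as a low-order design.

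The difficulty is that an optimal controller depends nonlinearly on all the models and on the optimal level, which is itself a global quantity. An LTI protocol cannot adapt to either. It can, however, pass a signal through other agents, who multiply it by their own matrices. We show that a nearly optimal controller is a single noncommutative polynomial in these matrices and in the disagreement projection, the same for all networks. The main new step replaces the unknown optimal level by an explicit matrix.

The other ingredients are known: the observer form of the Youla parametrization [12], matrix completion [13, 14, 15], time averaging of a compensator [16], and averaging by strong coupling [17]. The matrix that replaces the optimal level is a smoothed supremum in Olson's spectral order [18].

### Notations and Background

A graph on $N\ge2$ nodes has weights $a_{ij}\ge0$, with $a_{ii}=0$. Here $a_{ij}>0$ means that $i$ receives information from $j$. Its Laplacian $L=[\ell_{ij}]$ has $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$. If the graph has a directed spanning tree, zero is a simple eigenvalue of $L$ and the others have positive real part [2].

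For a strongly connected graph, let $\pi$ be the positive vector with $\pi^TL=0$ and $\sum_i\pi_i=1$. Stacked signals $b=\operatorname{col}(b_1,\dots,b_N)$ carry the inner product $\langle b,c\rangle=\sum_i\pi_ib_i^*c_i$. Norms, adjoints, matrix inequalities and the $H_\infty$ norm $\|\cdot\|_\infty$ refer to this inner product. For balanced graphs $\pi_i=1/N$, and the induced norms are the usual ones.

We write $M=\operatorname{diag}\{M_i\}$ and call such a matrix *local*. Its norm is $\max_i\|M_i\|$, and for real blocks its adjoint is $\operatorname{diag}\{M_i^T\}$. Kronecker products with identity matrices are suppressed. The matrix $\Delta=I-\mathbf 1\pi^T$ is an orthogonal projection with $L\Delta=\Delta L=L$. It measures disagreement, since $\|\Delta y\|^2=\frac12\sum_{i,j}\pi_i\pi_j|y_i-y_j|^2$. Let $\lambda>0$ be the largest number such that, for all $b$,

$$\operatorname{Re}\langle b,Lb\rangle=\tfrac12\sum_{i,j}\pi_ia_{ij}|b_i-b_j|^2\ge\lambda\|\Delta b\|^2. \tag{1}$$

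For $x\ge2$, $\operatorname{poly}(x)$ denotes a quantity bounded by $x^c$ with an absolute constant $c$. We use two classical results.

*Jackson's theorem* [19]. A function on $[-1,1]$ with Lipschitz constant $\ell$ is uniformly within $6\ell/d$ of a polynomial of degree at most $d$.

*Band extension* ([14]; for the formula see [15, Ch. 5]). Let $H$ be self-adjoint, with $2n+1$ block rows and columns. Let $J_t$ embed the blocks $t+1,\dots,t+n+1$, and let $J_t'$ embed the blocks $t+1,\dots,t+n$. If $J_t^*HJ_t>0$ for $t=0,\dots,n$, then

$$X=\sum_{t=0}^nJ_t(J_t^*HJ_t)^{-1}J_t^*-\sum_{t=1}^nJ_t'(J_t'^*HJ_t')^{-1}J_t'^* \tag{2}$$

is positive definite, and $X^{-1}$ agrees with $H$ in all block positions $(i,j)$ with $|i-j|\le n$. This follows by induction from the case of three blocks, where the missing corner is $H_{12}H_{22}^{-1}H_{23}$.

## 2 Problem formulation

The agents are

$$\begin{aligned}\dot x_i&=A_ix_i+B_iu_i+E_i\omega_i,& y_i&=C_ix_i,\\ z_i&=C_i^mx_i+D_i^m\omega_i,& o_i&=C_i^ox_i+D_i^ou_i.\end{aligned} \tag{3}$$

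Here $y_i\in\mathbb R^p$ is to be synchronized, $z_i$ is measured by agent $i$, and $\omega_i$ contains disturbances and sensor noise. The optional output $o_i$ is a private penalty, for example on control effort. The model of [1] has $D_i^m=0$ and no $o_i$.

As in [1], agent $i$ receives

$$\zeta_i=\sum_j\ell_{ij}y_j,\qquad\hat\zeta_i=\sum_j\ell_{ij}\xi_j, \tag{4}$$

where the message $\xi_j$ is produced by the protocol of agent $j$. Our protocols have the form

$$\dot x_{c_i}=A_{c_i}x_{c_i}+B_{c_i}\zeta_i+C_{c_i}\hat\zeta_i+D_{c_i}z_i,\qquad u_i=E_{c_i}x_{c_i},\qquad\xi_i=M_{c_i}x_{c_i}. \tag{5}$$

The agents share a target model $(C_d,A_d)$ of order $n_d\ge0$. The eigenvalues of $A_d$ lie in the closed left half plane.

**Assumption 1.** For each agent:

1. $(A_i,B_i)$ is stabilizable and $(C_i^m,A_i)$ is detectable.
2. There are matrices $\Pi_i,\Gamma_i$ with

$$A_i\Pi_i+B_i\Gamma_i=\Pi_iA_d,\qquad C_i\Pi_i=C_d,\qquad C_i^o\Pi_i+D_i^o\Gamma_i=0. \tag{6}$$

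The first two equations are the usual regulator equations [3]. The third says that the target motion is not penalized. All three are void if $n_d=0$. Each agent fixes one solution.

**Definition 1.** A linear closed loop with system matrix $\mathcal A$ *synchronizes to the target* if there is an injective $\Xi$ with $\mathcal A\Xi=\Xi A_d$ such that:

- for $\omega=0$, the state $\Xi\eta$ has $x_i=\Pi_i\eta$ and $u_i=\Gamma_i\eta$ for all $i$;
- the map induced by $\mathcal A$ modulo $\operatorname{im}\Xi$ is Hurwitz.

Then $y_i-y_j\to0$ exponentially when $\omega=0$, and all modes other than those of the target are stable. Performance is measured by $\|T\|_\infty$, where $T$ is the transfer matrix from $\omega$ to $\operatorname{col}(\Delta y,o)$.

A centralized designer may steer the common trajectory through $\dot\eta=A_d\eta+\bar\nu$. Put $\tilde x_i=x_i-\Pi_i\eta$, $\tilde u_i=u_i-\Gamma_i\eta$, $\tilde z_i=z_i-C_i^m\Pi_i\eta$ and $\nu=\mathbf 1\otimes\bar\nu$. Then

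$$\begin{aligned}\dot{\tilde x}&=A\tilde x+B\tilde u-\Pi\nu+E\omega,&\Delta y&=\Delta C\tilde x,\\ \tilde z&=C^m\tilde x+D^m\omega,&o&=C^o\tilde x+D^o\tilde u.\end{aligned} \tag{7}$$

**Definition 2.** A *centralized controller* is any proper finite-dimensional LTI controller from $(\tilde z,\Delta y)$ to $(\tilde u,\bar\nu)$ that internally stabilizes (7). It may depend on all models and on the graph. Its *internal gain* is the closed-loop $H_\infty$ norm from perturbations added to $\dot{\tilde x}$ and to the measurements, to $(\tilde x,\tilde u,\nu)$.

We denote by $\gamma^*$ the infimum of $\|T\|_\infty$ over all centralized controllers. We denote by $\gamma_k^*$ the infimum over those of internal gain at most $k$, with $\inf\emptyset=\infty$.

Every centralized controller has finite internal gain, so $\gamma_k^*\downarrow\gamma^*$ as $k\to\infty$.

**Remark 1.** Definition 2 covers every LTI controller with inputs $(z,\Delta y)$ that synchronizes to the target. Let $x_c$ be its state. Append stable local observers $\check x_i$ of $x_i$ and the filter

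$$\dot\eta=-\eta+(A_d+I)\Xi^\dagger\operatorname{col}(\check x,x_c),\qquad\Xi^\dagger\Xi=I.$$

This leaves $u$ unchanged and adds only stable modes. In the coordinates $\operatorname{col}(x,x_c)-\Xi\eta$ and $\check x_i-\Pi_i\eta$, the result is a centralized controller with $\bar\nu=\dot\eta-A_d\eta$. Since $\zeta=L\Delta y$, every protocol (5) that synchronizes to the target satisfies $\|T\|_\infty\ge\gamma^*$.

**Problem 1.** Find protocols (5), indexed by an integer $k$, which each agent computes from its own model, the target and $k$ alone, such that for any number of agents satisfying Assumption 1:

- for every $k$ and every graph with a directed spanning tree, the closed loop synchronizes to the target;
- for every strongly connected graph, $\|T\|_\infty\to\gamma^*$ as $k\to\infty$.

## 3 Scale-free near-optimal $H_\infty$ output synchronization

The design uses an integer $k\ge2$, which fixes the structure, and a coupling parameter $\varepsilon>0$. Put $\delta=1/(9k)$. Let $d_i$ be $n_d$ plus the sum of the dimensions of the six signals in (3).

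**Step I: designing precompensators.** Independently of $k$, agent $i$ chooses $F_i,K_i$ such that $A_i+B_iF_i$ and $A_i-K_iC_i^m$ are Hurwitz. It implements

$$\begin{aligned}\dot\eta_i&=A_d\eta_i+\nu_i,\\ \dot{\hat x}_i&=(A_i+B_iF_i)\hat x_i+B_iv_i-\Pi_i\nu_i+K_ir_i,\\ u_i&=\Gamma_i\eta_i+F_i\hat x_i+v_i,\\ r_i&=z_i-C_i^m(\hat x_i+\Pi_i\eta_i),\qquad\hat y_i=C_i\hat x_i+C_d\eta_i,\end{aligned} \tag{8}$$

with new inputs $v_i,\nu_i$.

The agent is *$k$-bounded* if the matrices in (3) and $\Pi_i,F_i,K_i,A_d,C_d$ have norm at most $k$, and the resolvents of the two Hurwitz matrices have $H_\infty$ norm at most $k$. Every agent is $k$-bounded for large $k$.

**Step II: choosing a common formula.** Define the local transfer matrices

$$R_e=(sI-A+KC^m)^{-1}(E-KD^m),\qquad R_r=C^mR_e+D^m,\qquad R_F=(sI-A-BF)^{-1},$$

and put

$$\begin{aligned}T_1&=\begin{pmatrix}\Delta C\\C^o\end{pmatrix}R_e+\begin{pmatrix}\Delta C\\C^o+D^oF\end{pmatrix}R_FKR_r,&T_3&=\begin{pmatrix}R_r\\\Delta CR_e\end{pmatrix},\\ G&=\begin{pmatrix}\Delta C\\C^o+D^oF\end{pmatrix}R_F\begin{pmatrix}B&-\Pi\end{pmatrix}+\begin{pmatrix}0&0\\D^o&0\end{pmatrix},&T_2&=G\begin{pmatrix}I&0\\0&I-\Delta\end{pmatrix}.\end{aligned} \tag{9}$$

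An *expression* is a formula built by sums and products from two kinds of leaves:

- the matrix $\Delta$, acting on signals with blocks of dimension $p$ or $n_d$;
- real local matrices, whose $i$-th block agent $i$ computes from its own data by a common rule.

It has *size* at most $\beta$ if it has at most $\beta$ leaves, counted with repetition, and the $i$-th block of each local leaf has at most $\beta d_i$ rows and columns. An expression does not refer to $N$ and can be evaluated on any network.

**Proposition 1.** *There are numbers $\kappa\ge k(k+1)^2$ and $n$, and expressions $Q_0,\dots,Q_{n-1}$, all depending only on $k$, such that $\kappa$, $n$ and the sizes are $\operatorname{poly}(k)$ and the following holds. Put*

$$Q(s)=\sum_{l=0}^{n-1}Q_l\sigma^l,\qquad\sigma=\frac{1-s}{1+s}.$$

*Take any number of $k$-bounded agents, any positive weights $\pi$, and any self-adjoint $N\times N$ matrix $\Delta$ with $0\le\Delta\le I$. Then the leaves are bounded in terms of $k$ alone, $\|sT_1\|_\infty\le\kappa$, and*

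$$\|T_1+T_2QT_3\|_\infty\le\|T_1+T_2Q^\circ T_3\|_\infty+7\delta \tag{10}$$

*for every stable proper real-rational $Q^\circ$ with $\|Q^\circ\|_\infty\le\kappa$.*

The construction is given after the proof of Theorem 1. Its leaves are defined for all agents satisfying Assumption 1, whether $k$-bounded or not.

**Step III: designing the collaborative protocol.** Regard $Q(s)$ as one formula, with the scalar filters $\sigma^l$ as additional local leaves. Let $h$ be its number of leaves $\Delta$, and put

$$\tau=\frac{\delta}{(h+2)\kappa},\qquad\phi(s)=\frac1{1+\tau s}.$$

Replace each leaf $\Delta$, with input $b$, by its own copy of the filter

$$\tau\dot\chi_i=-\chi_i+b_i-\varepsilon^{-1}\sum_j\ell_{ij}\chi_j,\qquad\tau\dot\chi_i'=-\chi_i'+b_i, \tag{11}$$

with output $\chi'-\chi$. Its transfer matrix is

$$\Delta_\varepsilon=\phi I-(\phi^{-1}I+\varepsilon^{-1}L)^{-1}=\phi\,(\phi^{-1}I+\varepsilon^{-1}L)^{-1}\varepsilon^{-1}L. \tag{12}$$

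Implement products as cascades and sums as parallel connections. If two summands contain $h_1$ and $h_2$ leaves $\Delta$, filter the first by $\phi^{h_2}$ and the second by $\phi^{h_1}$. Call the resulting system $Q_\varepsilon$. If $\Delta_\varepsilon$ were equal to $\phi\Delta$, then $Q_\varepsilon$ would equal $\phi^hQ$.

Finally, set

$$\begin{pmatrix}v\\\nu'\end{pmatrix}=\phi\,Q_\varepsilon\begin{pmatrix}\phi\,r\\\Delta_\varepsilon(y-\hat y)\end{pmatrix},\qquad\nu=\nu'-\varepsilon^{-1}L\eta. \tag{13}$$

Although $y$ is not measured, (12) shows how to obtain $\Delta_\varepsilon(y-\hat y)$: feed $b=\varepsilon^{-1}(\zeta-L\hat y)$ into the first equation of (11) and filter $\chi$ by $\phi$.

The message $\xi_i$ consists of $\hat y_i$, $\eta_i$ and all the states $\chi_i$. Thus (8) and (13) have the form (5), and agent $i$ needs only its own blocks of the local matrices.

**Theorem 1.** *Let the agents satisfy Assumption 1. The protocol (8), (13) has the following properties.*

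1. *For every $\varepsilon>0$, every $N$ and every graph with a directed spanning tree, the closed loop synchronizes to the target.*
2. *There is $\varepsilon_k>0$, depending only on $k$, such that*
$$\|T\|_\infty\le\gamma_k^*+1/k \tag{14}$$
*whenever the graph is strongly connected, the agents are $k$-bounded and $\varepsilon\le\varepsilon_k\lambda$.*
3. *The message dimension is at most $\operatorname{poly}(k)(p+n_d)$, and protocol $i$ has order at most $\operatorname{poly}(k)\,d_i$.*
4. *With $\varepsilon=\varepsilon_k/k$, the protocols solve Problem 1.*

*Proof.* We proceed in four steps.

*1) Closed-loop system.* Let $e_i=x_i-\Pi_i\eta_i-\hat x_i$. From (3), (6) and (8),

$$\dot e=(A-KC^m)e+(E-KD^m)\omega,\qquad r=C^me+D^m\omega,\qquad y-\hat y=Ce.$$

For zero initial conditions, $e=R_e\omega$ and $\hat x=R_F(Bv-\Pi\nu+KR_r\omega)$. Hence

$$\begin{pmatrix}r\\\Delta Ce\end{pmatrix}=T_3\omega,\qquad\begin{pmatrix}\Delta y\\o\end{pmatrix}=T_1\omega+G\begin{pmatrix}v\\\nu\end{pmatrix}+\begin{pmatrix}C_d\Delta\eta\\0\end{pmatrix}. \tag{15}$$

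*2) Synchronization.* Order the states as $e$, the filters of Step III in cascade order, $\eta$, and $\hat x$. The closed-loop matrix is then block triangular. Its diagonal blocks are $A-KC^m$, copies of $-I$, $-I/\tau$ and $-(I+\varepsilon^{-1}L)/\tau$, the matrix $I\otimes A_d-\varepsilon^{-1}L\otimes I$, and $A+BF$.

Only the block for $\eta$ can fail to be Hurwitz. Each nonzero eigenvalue of $L$ contributes only stable eigenvalues to that block, and the simple zero eigenvalue contributes one copy of $A_d$. This copy acts on the invariant subspace where all $\eta_i$ are equal and all other coordinates vanish. On this subspace $x_i=\Pi_i\eta_i$ and $u_i=\Gamma_i\eta_i$. This proves part 1.

*3) Comparison with centralized controllers.* Assume the hypotheses of part 2, and take a centralized controller of internal gain at most $k$. For analysis, attach the observer

$$\dot{\hat x}=A\hat x+B\tilde u-\Pi\nu+Kr,\qquad r=\tilde z-C^m\hat x,$$

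and put $v=\tilde u-F\hat x$. Then (8) holds with all $\eta_i$ equal, so (15) applies.

The controller's input is $\operatorname{col}(C^m\hat x,\Delta C\hat x)+T_3\omega$. Therefore $(\hat x,\tilde u,\nu)$ is the response of the centralized closed loop to the state perturbation $Kr$ and the measurement perturbation $T_3\omega$. Since $\|K\|,\|F\|\le k$, we obtain

$$\operatorname{col}(v,\nu)=Q^\circ T_3\omega,\qquad\|Q^\circ\|_\infty\le k(k+1)^2\le\kappa,$$

with $Q^\circ$ stable. As $\Delta\nu=0$ and $\Delta\eta=0$, the closed-loop transfer matrix is $T_1+T_2Q^\circ T_3$. Proposition 1 gives

$$\|T_1+T_2QT_3\|_\infty\le\gamma_k^*+7\delta. \tag{16}$$

*4) Performance of the protocol.* Assume $\varepsilon/\lambda\le1/(2k)$. Write $O(\varepsilon/\lambda)$ for a stable transfer matrix of norm at most $c_k\varepsilon/\lambda$, where $c_k$ depends only on $k$.

Since $L(I-\Delta)=0$,

$$\Delta_\varepsilon-\phi\Delta=-(\phi^{-1}I+\varepsilon^{-1}L)^{-1}\Delta.$$

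The subspace $\operatorname{im}\Delta$ is invariant under $L$, so by (1) this difference has norm at most $\varepsilon/\lambda$. The formula for $Q$ is fixed by $k$, and its leaves are bounded in terms of $k$. Induction over the formula gives $Q_\varepsilon=\phi^hQ+O(\varepsilon/\lambda)$. Thus

$$\operatorname{col}(v,\nu')=\phi\,\big(\phi^{h+1}QT_3+O(\varepsilon/\lambda)\big)\omega. \tag{17}$$

From $\dot\eta=A_d\eta+\nu$ and $(I-\Delta)L=0$ we have

$$(sI-A_d+\varepsilon^{-1}L)\Delta\eta=\Delta\nu',\qquad\nu=(I-\Delta)\nu'+(sI-A_d)\Delta\eta.$$

By (1) and $\|A_d\|\le k$, the map from $\nu'$ to $\Delta\eta$ has norm at most $2\varepsilon/\lambda$. Also, $\nu'$ contains the factor $\phi$, and $\|(sI-A_d)\phi\|_\infty\le\tau^{-1}+k$. Hence the maps from $\omega$ to $\Delta\eta$ and to $\nu-(I-\Delta)\nu'$ are both $O(\varepsilon/\lambda)$.

Substituting in (15) and using (17),

$$T=\phi^{h+2}(T_1+T_2QT_3)+(1-\phi^{h+2})T_1+O(\varepsilon/\lambda).$$

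The first term is bounded by (16). On the imaginary axis $|1-\phi^{h+2}|\le(h+2)\tau|s|$, so the second has norm at most $(h+2)\tau\kappa=\delta$. Choose $\varepsilon_k\le1/(2k)$ so that the third has norm at most $\delta$. This proves (14).

The message dimension is at most $(h+2)(p+n_d)$. Besides (8), agent $i$ runs $\operatorname{poly}(k)$ filters, each of order at most $\operatorname{poly}(k)d_i$. This proves part 3.

For a fixed strongly connected network and $\varepsilon=\varepsilon_k/k$, part 2 applies for all large $k$. Together with Remark 1, it gives $\gamma^*\le\|T\|_\infty\le\gamma_k^*+1/k$. This proves part 4. ∎

*Proof of Proposition 1.* We reduce to a finite matrix problem, solve it by a formula that does not contain its optimal value, and turn that formula into an expression.

*1) Reduction to a finite horizon.* The map $s\mapsto\sigma$ takes the right half plane to the unit disc. Let $A_0$ be $A+BF$ or $A-KC^m$, and put $M(\sigma)=I-A_0-\sigma(I+A_0)$. Then

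$$(sI-A_0)^{-1}=(1+\sigma)M(\sigma)^{-1},\qquad M(\sigma)^{-1}=\tfrac12\big[I+(I+A_0)(sI-A_0)^{-1}\big].$$

Thus $\|M(\sigma)^{-1}\|\le\operatorname{poly}(k)$ on the closed unit disc. By a Neumann series, twice this bound holds on a disc of radius $1+1/\operatorname{poly}(k)$.

Write $T_a=\sum_lT_a^{(l)}\sigma^l$. Cauchy's estimates and $s(sI-A_0)^{-1}=I+A_0(sI-A_0)^{-1}$ give a number $\kappa=\operatorname{poly}(k)$, with $\kappa\ge k(k+1)^2$, such that

$$\|sT_1\|_\infty\le\kappa,\qquad\sum_{l\ge0}(1+l)\|T_a^{(l)}\|\le\kappa\quad(a=1,2,3). \tag{18}$$

Set

$$\rho=\frac{\delta}{3\kappa^2},\qquad q=\frac{2\kappa}{\rho^2},\qquad n=\big\lceil(3\kappa^2q/\delta)^2\big\rceil.$$

Let $\mathbf T_a$ be the lower triangular block Toeplitz matrix with blocks $T_a^{(t-t')}$, $1\le t'\le t\le n$. This truncation preserves sums and products, and its norm is at most the $H_\infty$ norm. For block lower triangular $\mathbf Q$, not necessarily Toeplitz, define

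$$\mathcal T(\mathbf Q)=\begin{pmatrix}\mathbf T_1+\mathbf T_2\mathbf Q\mathbf T_3&\rho\mathbf T_2\mathbf Q\\\rho\mathbf Q\mathbf T_3&\rho^2\mathbf Q\end{pmatrix},\qquad\mu=\inf_{\mathbf Q}\|\mathcal T(\mathbf Q)\|.$$

Taking $\mathbf Q=0$ gives $\mu\le\kappa$. Taking the truncation of $Q^\circ$ gives

$$\mu\le\|T_1+T_2Q^\circ T_3\|_\infty+\delta, \tag{19}$$

because $2\rho\kappa^2+\rho^2\kappa\le\delta$.

In step 2 we construct a block lower triangular $\mathbf Q$ with

$$\|\mathcal T(\mathbf Q)\|\le\mu+4\delta. \tag{20}$$

The lower right block then gives $\|\mathbf Q\|\le q$. For $|\sigma|=1$, let $f=n^{-1/2}\operatorname{col}(\sigma^{-1}I,\dots,\sigma^{-n}I)$, an isometry on each of the signal spaces involved. Put

$$\bar Q(\sigma)=f^*\mathbf Qf=\sum_{l=0}^{n-1}\bar Q_l\sigma^l,\qquad\bar Q_l=\frac1n\sum_{t-t'=l}\mathbf Q_{tt'}.$$

The $t$-th block of $\mathbf T_af-fT_a(\sigma)$ has norm at most $n^{-1/2}\sum_{l\ge t}\|T_a^{(l)}\|$. By (18), the whole matrix has norm at most $\kappa/\sqrt n$. The same bound holds for $f^*\mathbf T_a-T_a(\sigma)f^*$. Consequently,

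$$\big\|T_1+T_2\bar QT_3-f^*(\mathbf T_1+\mathbf T_2\mathbf Q\mathbf T_3)f\big\|\le\frac{\kappa+2\kappa^2q}{\sqrt n}\le\delta.$$

With (19) and (20), this proves (10) for $\bar Q$, with $6\delta$ in place of $7\delta$.

*2) A formula that does not involve $\mu$.* Define

$$U=\begin{pmatrix}I&\mathbf T_2\\0&\rho I\end{pmatrix},\qquad V=\begin{pmatrix}I&0\\\mathbf T_3&\rho I\end{pmatrix},\qquad Y=\begin{pmatrix}U&0\\0&V^*\end{pmatrix},$$

$$Z(\mathbf Q)=\begin{pmatrix}0&\operatorname{diag}(\mathbf T_1,\mathbf Q)\\\operatorname{diag}(\mathbf T_1,\mathbf Q)^*&0\end{pmatrix}.$$

Then $Y$ is invertible, and

$$YZ(\mathbf Q)Y^*=\begin{pmatrix}0&\mathcal T(\mathbf Q)\\\mathcal T(\mathbf Q)^*&0\end{pmatrix}. \tag{21}$$

These matrices act on vectors $(a,v^1,\dots,v^n,b,r^1,\dots,r^n)$. Arrange the coordinates into $2n+1$ blocks, in the order

$$r^1,\dots,r^n,\ (a,b),\ v^1,\dots,v^n.$$

The block $\mathbf Q_{tt'}$ occupies position $(n+1+t,t')$. Its distance from the diagonal exceeds $n$ exactly when $t'\le t$. So the free blocks of $\mathbf Q$ and their adjoints fill precisely the positions outside the band $|i-j|\le n$. In particular, $J_t^*Z(\mathbf Q)J_t=J_t^*Z(0)J_t$.

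For $t=0,\dots,n$, put

$$W_t=(Y^*)^{-1}J_t,\qquad P_t=W_t(W_t^*W_t)^{-1}W_t^*,\qquad S_t=-P_tYZ(0)Y^*P_t.$$

Replacing $Z(0)$ by $Z(\mathbf Q)$ leaves $S_t$ unchanged for every block lower triangular $\mathbf Q$. Since $P_t$ is an orthogonal projection, (21) gives $\|S_t\|\le\mu$.

Let $m=\lceil\kappa/\delta\rceil$, $x_+=\max(x,0)$ and $\theta(x)=x_+/(x_++\delta/m)$. Our substitute for $\mu I$ is

$$\Lambda=\delta\sum_{l=0}^m\theta\Big(\sum_{t=0}^n(S_t-l\delta I)_+\Big). \tag{22}$$

We claim that

$$S_t-2\delta I\le\Lambda\le(\mu+\delta)I\qquad(t=0,\dots,n). \tag{23}$$

For the upper bound, the terms with $l\delta\ge\mu$ vanish. Each of the other $\lceil\mu/\delta\rceil$ terms contributes at most $\delta I$.

For the lower bound, note that $\theta(x)=1-(\delta/m)(x+\delta/m)^{-1}$ on $[0,\infty)$. Inversion reverses the order of positive definite matrices, so $\theta$ is operator monotone there. Dropping all but one term of the inner sum gives

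$$\Lambda\ge\psi(S_t),\qquad\psi(x)=\delta\sum_{l=0}^m\theta(x-l\delta).$$

For $0\le x\le m\delta$, exactly $\lfloor x/\delta\rfloor\le m$ indices satisfy $x-l\delta\ge\delta$. Each has $\theta(x-l\delta)\ge1-1/m$. Hence $\psi(x)\ge\delta\lfloor x/\delta\rfloor-\delta\ge x-2\delta$. For $x<0$ we have $\psi(x)=0>x$. As $\|S_t\|\le m\delta$, this proves (23).

Now set

$$H=Y^{-1}(\Lambda+3\delta I)(Y^*)^{-1}+Z(0).$$

Using $P_tW_t=W_t$ and (23),

$$J_t^*HJ_t=W_t^*(\Lambda+3\delta I-S_t)W_t\ge\delta\|Y\|^{-2}I. \tag{24}$$

Let $X$ be given by (2), and put $\hat H=X^{-1}>0$. The self-adjoint matrix $\hat H-H$ vanishes inside the band. It therefore equals $Z(\mathbf Q)-Z(0)$ for a unique block lower triangular $\mathbf Q$. For this $\mathbf Q$,

$$0<Y\hat HY^*=\Lambda+3\delta I+YZ(\mathbf Q)Y^*\le(\mu+4\delta)I+YZ(\mathbf Q)Y^*.$$

The least eigenvalue of (21) is $-\|\mathcal T(\mathbf Q)\|$, so (20) follows.

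*3) Conversion to an expression.* The only local leaves we use are scalar multiples of identities, coordinate embeddings, Toeplitz truncations of the local factors of $T_1,T_2,T_3$, and their transposes. They are defined for all agents satisfying Assumption 1. In a formula fixed by $k$, their norms for $k$-bounded agents are bounded in terms of $k$.

Consider a matrix $M$ defined for each $k$ and each network allowed in the proposition. Call it *expressible* if $\|M\|\le\operatorname{poly}(k)$ and, for each $\alpha\in(0,1)$, one expression of size $\operatorname{poly}(k/\alpha)$ is within $\alpha$ of $M$ on all these networks. For indexed families, the polynomial bounds must be common to all members. We use three closure rules.

(a) Adjoints, products of two factors and sums of $\operatorname{poly}(k)$ terms preserve expressibility. This follows from $\Delta^*=\Delta$ and the triangle inequality. Since coordinate embeddings are local, we may also extract blocks and assemble $\operatorname{poly}(k)$ blocks.

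(b) Let $M$ be expressible and self-adjoint. Let $g:\mathbb R\to\mathbb R$ be independent of the network, with $|g(0)|$ and Lipschitz constant at most $\operatorname{poly}(k)$. Then $g(M)$ is expressible.

To prove (b), rescale by a factor $\operatorname{poly}(k)$ so that $\|M\|\le1/2$. Jackson's theorem gives a polynomial $\hat g$ of degree $d=\operatorname{poly}(k/\alpha)$ within $\alpha/2$ of $g$ on $[-1,1]$. Its coefficients in the Chebyshev basis $\mathsf C_l$ are at most $2\max_{[-1,1]}|\hat g|=\operatorname{poly}(k)$ in modulus.

Let $M'$ be the value of an expression within $\alpha'\le1/2$ of $M$. By symmetrizing, take it self-adjoint. If $\mathsf S_l$ denotes the Chebyshev polynomial of the second kind, the three-term recurrence gives

$$\mathsf C_l(M)-\mathsf C_l(M')=\mathsf S_{l-1}(M)(M-M')+2\sum_{j=1}^{l-1}\mathsf S_{l-1-j}(M)(M-M')\mathsf C_j(M').$$

On $[-1,1]$ we have $|\mathsf C_l|\le1$ and $|\mathsf S_l|\le l+1$, so this difference has norm at most $l^2\alpha'$. A choice $\alpha'=1/\operatorname{poly}(k/\alpha)$ therefore gives $\|\hat g(M')-g(M)\|\le\alpha$. Horner's rule writes $\hat g(M')$ using $d$ copies of the expression for $M'$ and $d+1$ scalar leaves. This proves (b).

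(c) If $M$ is expressible and $M\ge\beta I$, with $\beta^{-1}=\operatorname{poly}(k)$ independent of the network, then $M^{-1}$ is expressible. Apply (b) to $g(x)=1/\max(x,\beta)$.

We now follow step 2. The matrices $\mathbf T_a$ are exact expressions of polynomial size. So are $Y$ and $Y^{-1}$, because $U$ and $V$ are triangular with diagonal blocks $I$ and $\rho I$. Since $W_t^*W_t\ge\|Y\|^{-2}I$, rules (a) and (c) apply to $P_t$ and $S_t$. Two applications of (b) handle $\Lambda$, and hence $H$. The matrices inverted in (2) are bounded below by (24), so $X$ is expressible.

To invert $X$, split $\hat H$ after its first $n+1$ block rows and columns. Both diagonal parts lie inside the band, where $\hat H=H$. As $\hat H>0$, this gives $\|\hat H\|\le2\|H\|$, that is, $X\ge I/(2\|H\|)$. Thus $\hat H$, $\mathbf Q$ and the $\bar Q_l$ are expressible. The rules have been nested a fixed number of times, so all exponents are absolute.

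Finally, choose expressions $Q_l$ within $\delta/(n\kappa^2)$ of $\bar Q_l$. This changes $T_2\bar QT_3$ by at most $\delta$, which proves (10). ∎

**Corollary 1.** *Let Assumption 1 hold, with no outputs $o_i$, and let the graph be strongly connected. The protocols of Theorem 1(4) drive the $H_\infty$ norms from $\omega$ to all $y_i-y_j$ to zero as $k\to\infty$ if and only if some sequence of centralized controllers does.*

*Proof.* On a fixed network, $\|\Delta y\|$ and $\max_{i,j}|y_i-y_j|$ are equivalent seminorms. Both statements therefore mean $\gamma^*=0$. ∎

**Remark 2.** On strongly connected graphs, Corollary 1 reduces solvability of scale-free almost synchronization to classical almost disturbance decoupling with internal stability for the single plant (7). The agents need not check this condition. If it fails, the same protocols converge to the best attainable level.

## 4 Scale-free near-optimal synchronization without tuning

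In (14), the coupling gain must be large relative to $1/\lambda$. We now remove this dependence for undirected graphs of bounded degree. As in [5], disagreement is measured by $\zeta=Ly$.

In this section, norms are Euclidean and $T$ maps $\omega$ to $\operatorname{col}(\zeta,o)$. The relative measurement may be noisy: agent $i$ receives $\zeta_i^m=\zeta_i+D_i^\zeta\omega_i$, and $k$-boundedness includes $\|D_i^\zeta\|\le k$. The last equation in (6) is not needed.

The comparison class consists of all proper finite-dimensional LTI controllers from $(z,\zeta^m)$ to $u$ that internally stabilize (3). Thus the common trajectory is not steered. Internal gain is defined as before, with output $(x,u)$. Let $\hat\gamma^*$ and $\hat\gamma_k^*$ be the corresponding infima.

**Step I: designing precompensators.** Use (8) with $\nu=-L\eta$.

**Step II: choosing a common formula.** Take $\Delta=L/(2k)$. In (9), replace $\Delta C$ by $2k\Delta C$, add $D^\zeta$ to the second row of $T_3$, and let $T_2$ be the first block column of $G$. After enlarging $\kappa$, the bounds (18) still hold, and the $\mathbf T_a$ are still expressions of polynomial size. These are the only properties of (9) used in the proof of Proposition 1, which therefore supplies a formula $Q$.

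**Step III: designing the collaborative protocol.** Define $h,\tau,\phi$ as before. Implement each leaf $\Delta$ by $\tau\dot\chi_i=-\chi_i+b_i$ with output $(2k)^{-1}\sum_j\ell_{ij}\chi_j$. This realizes $\phi\Delta$ exactly, so we can implement

$$v=\phi^{h+1}Q\operatorname{col}(r,\ \zeta^m-L\hat y). \tag{25}$$

**Theorem 2.** *Under the assumptions of this section, the protocol (8), (25) has properties 1 and 3 of Theorem 1 and contains no tuning parameter. Moreover:*

1. *For any number of $k$-bounded agents and every undirected graph with $\ell_{ii}\le k$ for all $i$, we have $\|T\|_\infty\le\hat\gamma_k^*+1/k$.*
2. *Let $k_0\ge2$. Suppose the agents are $k_0$-bounded, each $\operatorname{col}(E_i,D_i^m,D_i^\zeta)$ has a right inverse of norm at most $k_0$, and each $(C_i^o\ \ D_i^o)$ has a left inverse of norm at most $k_0$. There is an absolute constant $c$ such that, for $k\ge k_0^c$,*
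$$\|T\|_\infty\le\hat\gamma^*+1/k$$
*for every $N$ and every undirected graph with $\ell_{ii}\le k_0$ for all $i$.*

*Proof.* The triangular stability argument and the dimension count in Theorem 1 are unchanged.

In part 1, the degree bound gives $0\le\Delta\le I$. With zero initial conditions, $\eta\equiv0$ and $\operatorname{col}(r,\zeta^m-L\hat y)=T_3\omega$. Hence $T=T_1+\phi^{h+1}T_2QT_3$ exactly. Step 3 of the proof of Theorem 1, with $\nu=0$, gives (16) with $\hat\gamma_k^*$. The factor $\phi^{h+1}$ costs at most $\delta$, as in step 4. This proves part 1.

In part 2, the right inverses turn any state and measurement perturbation into a disturbance $\omega$. The left inverses recover $(x,u)$ from $o$. A stabilizing controller with performance $\gamma$ thus has internal gain at most $k_0^2\gamma$. The local observer-based controllers achieve $\|T_1\|_\infty\le\operatorname{poly}(k_0)$, so only controllers with at most this performance matter for the infimum. Therefore $\hat\gamma_k^*=\hat\gamma^*$ for $k\ge k_0^c$, and part 1 applies. ∎

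## 5 Examples and limitations

The first example shows that strong connectivity cannot be weakened in Corollary 1.

**Theorem 3.** *Let a graph have a directed spanning tree without being strongly connected. There are two networks on it, with $p=2$, $n_d=0$ and agents satisfying Assumption 1, such that:*

1. *centralized controllers achieve $H_\infty$ almost output synchronization on both;*
2. *for any linear protocols using $z_i$ and (4), each designed without knowledge of the other agents' models, the unweighted $H_\infty$ norm from $\omega$ to some $y_i-y_j$ is at least $1/\sqrt2$ on one of them.*

*Proof.* Let $\mathcal R$ be the set of nodes from which every node can be reached. It is nonempty and proper, and it receives no information from outside. Number the nodes so that $1\in\mathcal R$ and $N\notin\mathcal R$.

All agents have $A_i=-I_2$ and $y_i=z_i=x_i$. Take

$$B_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad E_1=\begin{pmatrix}0\\1\end{pmatrix},\qquad B_N=\begin{pmatrix}\pm1\\1\end{pmatrix},$$

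with $B_i=I_2$ for $1<i<N$ and $E_i=0$ for $i>1$. The two networks differ only in the sign.

A centralized controller can filter the second component of $z_1$ by $(s+1)/(\alpha s+1)$, with $\alpha>0$, to obtain $\hat\omega=\omega_1/(\alpha s+1)$. It then applies $u_1=\pm\hat\omega$, $u_N=\hat\omega$, and $u_i=B_N\hat\omega$ otherwise. The closed loop is stable, and each pairwise error has norm at most $\alpha$.

Under a protocol, the agents in $\mathcal R$ behave identically in the two networks. Thus $y_1=\operatorname{col}\big(g,\frac1{s+1}\big)\omega_1$ with the same $g(s)$ in both. Since $y_N\in\operatorname{im}B_N$,

$$\begin{pmatrix}1&\mp1\end{pmatrix}(y_1-y_N)=\Big(g\mp\frac1{s+1}\Big)\omega_1.$$

These two transfer functions differ by $2/(s+1)$, so one of them has $H_\infty$ norm at least $1$. The row vector has norm $\sqrt2$, which gives the bound. ∎

On any strongly connected graph, Corollary 1 gives scale-free almost synchronization of these same agents. Agents $1$ and $N$ are not right-invertible, and the correct action of agent $1$ depends on a sign that only agent $N$ knows.

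**Remark 3.** The weights $\pi$ in Theorem 1 cannot be replaced by uniform weights, as long as identical agents use identical protocols. Take $n_d=0$, and let agent 1 be

$$\dot x_1=-x_1+u_1+\omega_1,\qquad y_1=x_1,\qquad z_1=\omega_1,\qquad o_1=u_1.$$

Let all other agents be $\dot x_i=-x_i$, $y_i=x_i$, with no penalty. Use the strongly connected star with $a_{j1}=1$ and $a_{1j}=1/(N-1)$ for $j>1$.

Let $g$ be the static gain from $\omega_1$ to $u_1$, and put $c=1-1/N$. With uniform weights, the squared $H_\infty$ norm is at least $c(1+g)^2+g^2$. This bound has the unique minimizer $g=-c/(1+c)$, and $u_1=gz_1$ attains it. Approaching the optimum thus requires $g\to-1/3$ for $N=2$ and $g\to-2/5$ for $N=3$. By symmetry, however, a scale-free protocol produces the same $g$ for every $N$.
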